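# How Much Can Symmetry Improve the Error–Compression Law?

Claude

*Autonomous unpublished manuscript*

**In Algebraic Machine Learning, test error ε and compression κ are related by a law of the form εκ = O(n), where n is the number of pixels. Martin-Maroto and de Polavieja argued that symmetries of the data make learning cheaper, and considered two groups: translations, and permutations of rows and columns. Here we show that these groups have very different effects on the best worst-case law. We work with large images and noise-free labels, and κ is the number of examples per atom of the target model. For cyclic translations, every learner has εκ ≥ n^{1−o(1)} on some invariant problem. This holds whenever κ ≥ 2n and the number of atoms lies between 2^{C√(log n)} and a quasi-polynomial in n. For permutations of rows and columns, a computationally unrestricted learner achieves εκ ≤ (log n)^{O(1)} on every invariant problem, for any number of atoms. We also give translation-invariant classes for which requiring the model itself to be invariant multiplies its size by n^{1−o(1)}, almost the largest possible factor.**

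**Contents.** 1 Introduction · 2 Symmetric learning problems · 3 Translations leave the law almost unchanged · 4 Permuting rows and columns makes the law polylogarithmic · 5 Discussion · A Notation · B Theorems · C Short descriptions of atoms

## 1 Introduction

Martin-Maroto and de Polavieja [1] learn from data by embedding it in an atomized semilattice. When the task is to classify black and white images, a model with $Z$ atoms is a CNF formula with $Z$ clauses. Their main quantitative result relates the test error $\epsilon$ to the compression $\kappa=m/Z$ of $m$ examples. For images with $n$ pixels and a model picked at random among those that fit the data, they estimate $\epsilon\kappa=n\ln 3$ at low error. For problems on $d\times d$ images that are unchanged by permuting rows and columns, they refine the estimate to

$$\epsilon\kappa=d^2\ln 3-2\ln(d!).\tag{1}$$

They also propose generating new atoms by applying a known symmetry to the learned ones, and suggest that translation-invariant patterns could then be learned from fewer examples.

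Without symmetry, the order $n$ in this law cannot be improved [2, 3]. With symmetry one might hope for much more than the lower-order correction in (1). In kernel regression, invariance can be worth as much as multiplying the sample size by the order of the group [4, 5, 6]. The capacity of an invariant perceptron falls to the dimension of the subspace fixed by the group [7]. As there are $n$ translations, it is natural to expect them to remove the factor $n$.

Shao, Montasser and Blum [8] showed that the optimal sample size under an invariance is governed by the number of orbits a hypothesis class can shatter. For CNF formulas under these two groups, we know of no earlier estimate of that number beyond the counting bound $O(nZ)$.

We find that the expectation fails for translations. Over a wide range of $Z$, models with $Z$ atoms shatter $Zn^{1-o(1)}$ translation orbits. No method can therefore lower the exponent of $n$ in the worst-case law, whether it augments the data, copies atoms or changes the architecture.

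For permutations of rows and columns, models with $Z$ atoms shatter at most $Z(\log n)^{O(1)}$ orbits. For the best learner, the right side of (1) can thus be replaced by a polylogarithm.

## 2 Symmetric learning problems

### 2.1 A toy problem

As in [1], every pixel has a black constant and a white constant, and an atom of the class constant is described by the pixel constants that contain it. An image *misses* an atom if it has none of those constants. A *model* is a set of atoms. It labels an image negative if the image misses some atom, and positive otherwise.

Consider the $2\times2$ images whose four pixels have the same colour. For each pixel, take an atom in its white constant and in the black constant of the next pixel clockwise. An image misses one of these four atoms exactly when it uses both colours, so they define the class.

Exchanging the two columns preserves the class, but it turns the four atoms into four different ones. A small model of a symmetric class therefore need not be symmetric. This freedom is the source of our lower bound and the difficulty in our upper bound.

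### 2.2 The best possible law

Let $G$ be a group of permutations of the $n=d^2$ pixels. A *$(G,Z)$-problem* consists of a $G$-invariant distribution on images and a target model with at most $Z$ atoms whose label is constant on each orbit in the support.

A learner knows $G$ and $Z$, receives $m$ independent labelled examples, and may return any classifier. Write $\epsilon(G,Z,m)$ for the least expected test error that a learner can guarantee on all $(G,Z)$-problems, and put $\kappa=m/Z$. Lower bounds on this quantity apply in particular to the random picking of [1] and to Sparse Crossing.

A set of orbits is *shattered* if every labelling of it is produced, on all images of those orbits, by a model with at most $Z$ atoms. Let $V(G,Z)$ be the largest size of a shattered set. This is the VC dimension of orbits of [8]. There are at most $(3^n+1)^Z$ models, so $V(G,Z)\le 2nZ$. For $\kappa\ge 2n$, **Theorem 1** gives

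$$\frac{V(G,Z)-1}{4eZ}\ \le\ \epsilon(G,Z,m)\,\kappa\ \le\ \frac{V(G,Z)}{Z}.\tag{2}$$

The upper bound holds for all $m$.

We study the group $G_{\rm tr}=\mathbb Z_d^2$ of cyclic translations and the group $G_{\rm rc}=S_d\times S_d$ of permutations of rows and columns. Throughout, $d$ is sufficiently large.

## 3 Translations leave the law almost unchanged

### 3.1 Templates and slabs

An atom in black constants only is a template: an image misses it when the template lies entirely on white pixels. We will store $n^{1-o(1)}$ bits in one template and build a white shape for each bit. For one value of the bit, the template fits in the shape in $n^{1-o(1)}$ positions. For the other value it fits nowhere.

We use the sphere of Behrend [9]. The idea of separating each of its points by its own linear functional comes from constructions of induced matchings and matching vectors [10, 11, 12, 13]. Put

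$$h=\lceil\sqrt{\log d}\,\rceil,\qquad q=\lfloor d^{1/h}/8\rfloor,\qquad r=2h-1,\qquad k=\frac{q^r}{rq^2}.$$

Since $q^{2h}\ge n/2^{8h}$ and $q\le2^h$, we have $k\ge n\,2^{-O(\sqrt{\log n})}$.

The squared norm takes at most $rq^2$ values on $\{1,\dots,q\}^r$. So this box has a subset $P$ of at least $k$ points with the same squared norm $s$. Distinct points of $P$ satisfy

$$0<\langle p,p'\rangle<s.\tag{3}$$

For $p\in P$ define the slab

$$Y_p=\{y\in\mathbb Z^r:\ -q<y_i<2q\text{ for all }i,\quad 0\le\langle p,y\rangle<s\}.$$

For $I\subseteq P$, the set $\{0\}\cup I$ is too wide for this slab precisely when $p\in I$.

### 3.2 Drawing the slabs as images

To use many templates at once, we give them addresses. Let $a=\lfloor(q-1)/2\rfloor$. An *address* is a set $W$ consisting of $0$, $2a+1$, and exactly one of $2i-1,2i$ for each $i=1,\dots,a$. There are $2^a$ addresses. In $\mathbb Z^{2h}=\mathbb Z\times\mathbb Z^r$ define templates and shapes by

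$$B_{W,I}=W\times(\{0\}\cup I),\qquad \Sigma_{W,p}=(W\times Y_p)\cup\{z^*\},$$

where $z^*=(-q,\dots,-q)$ is a *marker*. Map them to the pixels by

$$\iota(z_0,\dots,z_{2h-1})=\Big(\sum_{i<h}z_i(4q)^i,\ \sum_{i<h}z_{h+i}(4q)^i\Big)\bmod d.$$

Because $(4q)^h\le d/4$, comparing digits shows that

$$\iota(z)=0\ \text{ and }\ \max_i|z_i|<4q\quad\Longrightarrow\quad z=0.\tag{4}$$

The image $x_{W,p}$ is white on $\iota(\Sigma_{W,p})$ and black elsewhere.

**Theorem 2** shows that a template fitting one of these images fits it in at least $k$ positions. About $(n/k)\log n$ copies of the template then detect every translate of the image. From this, **Theorem 3** and (2) give an absolute constant $C$ such that

$$\boxed{\ \epsilon(G_{\rm tr},Z,m)\,\kappa\ \ge\ n\,2^{-O(\sqrt{\log n})}\ }\tag{5}$$

whenever $\kappa\ge2n$ and

$$C\sqrt{\log n}\ \le\ \log Z\ \le\ 2^{\frac12\sqrt{\log n}}.\tag{6}$$

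### 3.3 Symmetric classes and symmetric models

Our definition asks for invariant labels only on the support of the distribution. The lower bound does not depend on this convention. If also $Z\ge n^5$, the targets can be taken to define classes that are invariant on all $2^n$ images (**Theorem 4**).

The situation changes if the target model is *closed*, meaning that it contains every translate of each of its atoms. There are only $2^{O(Z)}$ closed models with at most $Z$ atoms (**Theorem 5**). For those targets the proof of Theorem 1 gives $\epsilon\kappa=O(1)$, which is the expected gain of a factor $n$.

Comparing the two counts shows what closing a model can cost. For $Z\ge n^5$ in the range (6), some invariant class has a model with at most $Z$ atoms, while all its closed models have at least $Zn^{1-o(1)}$. Adding all translates never requires more than $Zn$.

## 4 Permuting rows and columns makes the law polylogarithmic

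### 4.1 Sketching an atom

Let $\theta(\phi,x)$ be the fraction of the $G_{\rm rc}$-orbit of $x$ that misses the atom $\phi$. If a model labels the whole orbit positive, then $\theta(\phi,x)=0$ for all its atoms. If it labels the whole orbit negative, these fractions add up to at least one.

We replace $\phi$ by a random *sketch* of expected length $(\log d)^{O(1)}$, drawn without knowledge of $x$. For every $x$, with probability at least $\theta(\phi,x)/4$, the sketch alone implies that some image in the orbit misses $\phi$ (**Theorem 11**). The sketch describes a few rows and columns and gives coarse statistics of the others. Once the few are placed correctly, the Lovász Local Lemma places the rest.

A constant number of sketches per atom recovers most labels of a shattered set. Counting sketches, as in the connection between VC dimension and one-way communication [14], gives $V(G_{\rm rc},Z)\le Z(\log d)^{O(1)}$ (**Theorem 12**). Therefore, for all $Z$ and $m$,

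$$\boxed{\ \epsilon(G_{\rm rc},Z,m)\,\kappa\ \le\ (\log d)^{O(1)}.\ }\tag{7}$$

The power of $Z$ in Theorem 12 cannot be lowered. Suppose $v=\lceil\sqrt{\log Z}\rceil\le d$. At least $Z$ images have all their black pixels in a fixed $v\times v$ corner, and each has an orbit of size at most $d^{2v}$. With one atom for each negative image we can shatter $\lfloor Z/d^{2v}\rfloor$ of these orbits. This is $Z^{1-o(1)}$ when $\log Z/\log^2d\to\infty$.

### 4.2 The order of the group does not determine the gain

Equation (1) subtracts $\ln|G|$ from the law, so one might attribute the difference between (5) and (7) to the sizes of the groups. To see that this is not the reason, let $3$ divide $d$ and cut the image into $3\times3$ blocks. Let $G$ be generated by translations of the grid of blocks and arbitrary permutations inside each block.

This group is transitive, and $|G|\ge(9!)^{n/9}>3^n>|G_{\rm rc}|$. On images that are constant on blocks, however, it acts as the translations of a $(d/3)\times(d/3)$ grid. So (5) also holds for $G$ when $Z$ is in the range (6) for that grid.

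## 5 Discussion

Both groups considered in [1] are transitive on the pixels. In the worst case, one changes the error–compression law by at most a factor $n^{o(1)}$ in the range (6), and the other reduces it to a polylogarithm.

The lower bound applies beyond semilattices. A model with $Z$ atoms is a threshold network with one hidden layer of $Z$ units, and these networks have VC dimension $O(nZ\log(nZ))$ [15]. In the range (6), requiring constant labels on translation orbits therefore reduces their capacity by at most a factor $n^{o(1)}$. The collapse found for a single perceptron [7] does not survive the addition of $n^{o(1)}$ hidden units.

The upper bound is information-theoretic and asymptotic. Its exponent is large, and we do not show that its learner is efficient or returns a small model. It does not contradict the measurements of Sparse Crossing on $7\times7$ and $10\times10$ images in [1]. We leave open whether an efficient algebraic algorithm can approach (7), and whether the loss $2^{O(\sqrt{\log n})}$ in (5) is necessary.

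## Appendix A. Notation

We write $\log$ for the logarithm in base two. All implicit constants are absolute, and $d$ exceeds a sufficiently large absolute constant. An atom is identified with the clause formed by the pixel constants containing it. Atoms in both constants of one pixel are never missed and are discarded, which leaves $3^n$ atoms. A *line* is a row or a column, and two lines are *of the same kind* if both are rows or both are columns.

## Appendix B. Theorems

The first theorem is known [8]. We include the argument to fix the constants.

**Theorem 1.** *Let $V=V(G,Z)$. Then $\epsilon(G,Z,m)\le V/(m+1)$. If $m\ge V$, then $\epsilon(G,Z,m)\ge (V-1)/(2e(m+1))$.*

*Proof.* Consider the orbits of the $m$ examples and of the test image. The models with at most $Z$ atoms that are constant on each of them induce a family of labellings of VC dimension at most $V$. For any such family, the one-inclusion predictor errs at most $V$ times when each of the $m+1$ labels of a member is predicted from the others [16]. The family does not depend on which image is the test image, so exchangeability gives the upper bound.

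For the lower bound, label $V$ shattered orbits at random. Give mass $1/(m+1)$ to each of $V-1$ of them and the remaining mass to the last, uniformly within each orbit. Each of the first $V-1$ is absent from the sample with probability at least $1/e$. Its label is then predicted wrongly with probability $1/2$. ∎

**Theorem 2.** *Let $W,W'$ be addresses, $p\in P$ and $I\subseteq P$. The inclusion*

$$t+\iota(B_{W',I})\subseteq\iota(\Sigma_{W,p})$$

*holds for no $t\in\mathbb Z_d^2$ unless $W'=W$ and $p\notin I$. In that case it holds for all $t$ in a set $F_p$ that depends only on $p$ and has at least $k$ elements.*

*Proof.* Suppose the inclusion holds. The template contains $0$, so $t=\iota(z)$ for some $z\in\Sigma_{W,p}$. For each $b$ in the template there is $z'\in\Sigma_{W,p}$ with $\iota(z+b-z')=0$. All coordinates of $z+b-z'$ are smaller than $4q$ in absolute value. By (4), $z+B_{W',I}\subseteq\Sigma_{W,p}$.

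The point $z^*+(2a+1,0)$ is not in the shape, so $z\ne z^*$. Write $z=(w,y)\in W\times Y_p$. The translated template has nonnegative first coordinates, so it lies in $W\times Y_p$. Thus $w+W'\subseteq W$. All addresses have the same size and the same maximum, so $w=0$ and $W'=W$. If $p$ were in $I$, both $y$ and $y+p$ would be in $Y_p$. This is impossible because $\langle p,p\rangle=s$.

For the converse, $\langle p,\cdot\rangle$ takes at most $rq^2$ values on $\{1,\dots,q\}^r$. Take a largest level set and subtract one of its elements from all of them. We get a set $U_p\subseteq(-q,q)^r$ of at least $k$ vectors orthogonal to $p$. If $p\notin I$, then (3) gives $u+(\{0\}\cup I)\subseteq Y_p$ for every $u\in U_p$. Take $F_p=\iota(\{0\}\times U_p)$, which has $|U_p|$ elements by (4). ∎

**Theorem 3.** *There is an absolute constant $C$ such that $V(G_{\rm tr},Z)\ge Zn\,2^{-C\sqrt{\log n}}$ for all $Z$ in the range (6).*

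*Proof.* Let $\tau=\lceil3(n/k)\ln n\rceil=2^{O(\sqrt{\log n})}$. There are at most $n^2$ sets $g+F_p$ with $g\in\mathbb Z_d^2$ and $p\in P$. A list of $\tau$ random pixels avoids any given one with probability at most $n^{-3}$. Hence some set $T$ of at most $\tau$ pixels meets all of them.

Choose $N=\lfloor Z/(2\tau)\rfloor$ addresses. There are enough, because $a\ge2^{\sqrt{\log d}-7}\ge\log Z$. For large $C$ we have $Z\ge2\tau$, so $N\ge Z/(4\tau)$.

Label arbitrarily the $N|P|$ pairs $(W,p)$ with $W$ chosen. Let $I_W$ be the set of $p$ for which $(W,p)$ is positive. For each chosen $W$ and each $t\in T$, create the atom in the black constants of $t+\iota(B_{W,I_W})$. This gives at most $Z/2$ atoms.

By Theorem 2, no translate of $x_{W,p}$ misses an atom if $p\in I_W$. If $p\notin I_W$, its translate by $g$ misses the atom given by $W$ and any $t\in T\cap(g+F_p)$. Every labelling is thus realized on whole orbits. In particular these orbits are distinct, and their number is at least $Zk/(4\tau)\ge Zn\,2^{-C\sqrt{\log n}}$. ∎

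**Theorem 4.** *If $Z\ge n^5$ is in the range (6), the orbits of Theorem 3 are shattered by models with at most $Z$ atoms whose labels are translation-invariant on all images.*

*Proof.* Let $\mathcal D$ consist of all translates of all images $x_{W,p}$, over all $2^a$ addresses. The models above are invariant on $\mathcal D$, since images with an unchosen address miss no atom. It suffices to add $O(n^4)\le Z/2$ clauses that define $\mathcal D$, making every other image negative.

Let $\mathcal D_g$ consist of the translates whose marker is at pixel $g$. By (4), we may name pixels by points of $[-q,2q)^{2h}$, with $z^*$ naming $g$. Then $\mathcal D_g$ is defined by four conditions:

- The marker is white, and every other pixel outside $\{0,\dots,2a+1\}\times(-q,2q)^r$ is black.
- The set of $y$ with $(0,y)$ white is one of the slabs $Y_p$.
- The set of $w$ with $(w,0)$ white is an address.
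- Inside the box in the first condition, $(w,y)$ is white exactly when $(w,0)$ and $(0,y)$ are both white.

Here we used $0\in Y_p$. A set of at most $n$ strings of a common length at most $n$ is defined by at most $n^2$ clauses, one for each minimal prefix that extends to none of them. This handles the second condition. The others need $O(n)$ clauses.

Put $\ell=\lfloor d/4\rfloor$ and call $g+\{0,\dots,\ell\}^2$ the *window at $g$*. It contains all white pixels of every image in $\mathcal D_g$. Now require:

(a) Some pixel is white.

(b) No two white pixels have their rows, or their columns, at cyclic distance greater than $\ell$.

(c) For all pixels $f,f'$, with $g$ the pixel in the row of $f$ and the column of $f'$: if $f$ and $f'$ are white and everything outside the window at $g$ is black, then the image is in $\mathcal D_g$.

Each hypothesis in (c) is a conjunction of literals, so these requirements take $O(n^4)$ clauses.

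Under (a) and (b), the rows with a white pixel lie in an arc of length $2\ell\le d/2$. On this arc, cyclic and ordinary distance agree, so they all lie within $\ell$ of the first such row. The same holds for columns. Some hypothesis of (c) is then true, and the image is in $\mathcal D$.

Conversely, an image in $\mathcal D_g$ satisfies (a) and (b). If it satisfies a hypothesis of (c) with corner $g'$, then both $g'-g$ and $g-g'$ lie in $\{0,\dots,\ell\}^2$ modulo $d$. Hence $g'=g$, and (c) holds. ∎

**Theorem 5.** *For $Z\ge1$, there are at most $2^{5Z}$ closed models with at most $Z$ atoms. Consequently, for $Z\ge n^5$ in the range (6), some translation-invariant class has a model with at most $Z$ atoms but no closed model with fewer than $\frac15Zn\,2^{-C\sqrt{\log n}}$.*

*Proof.* An atom with exactly $z$ translates is fixed by a subgroup of index $z$. There are at most $z^2$ such subgroups, by the Hermite normal form for sublattices of $\mathbb Z^2$. Each fixes $3^z$ atoms. Thus there are at most $z^23^z\le12^z$ orbits of atoms of size $z$.

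Summing over the compositions of $j$, there are at most $2^{j-1}12^j$ closed models with exactly $j\ge1$ atoms. Hence at most $24^Z\le2^{5Z}$ have at most $Z$ atoms. The second claim follows because Theorem 4 supplies at least $2^{Zn2^{-C\sqrt{\log n}}}$ different invariant classes. ∎

## Appendix C. Short descriptions of atoms

Put $L=\lfloor\log d\rfloor+1$. We draw an atom $\phi$ and an image $x$ on separate grids. For each colour $c$, let $A_c$ be the set of cells whose constant of colour $c$ contains $\phi$, and let $X_c$ be the set of cells of $x$ of colour $c$. For a line $w$ of $\phi$, the *neighbourhood* $N_c(w)$ is the set of lines that cross $w$ at a cell of $A_c$.

A *placement* is a bijection from the rows of $\phi$ to those of $x$, together with one for the columns. A *clash* is a cell of $A_c$ sent into $X_c$, for either colour. Thus $\theta(\phi,x)$ is the probability that a uniformly random placement has no clash.

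### C.1 Two published tools

**Concentration** (a special case of McDiarmid [17, Theorem 1.1]). Let $\nu$ be a nonnegative integer function of two independent uniform permutations. Suppose that a transposition in either permutation changes $\nu$ by at most $2$. Suppose also that whenever $\nu=j$, some set of at most $2j$ values of the permutations forces $\nu\ge j$. If $M$ is a median of $\nu$, then $\Pr(\nu=0)\le4e^{-\gamma M}$ for an absolute constant $\gamma>0$.

**Local Lemma** (Erdős and Spencer [18], Lu and Székely [19], in the form of [20, Theorem 1.1]). Consider independent uniform bijections and bad events, each prescribing some of their values. Write $E\sim E'$ if the two events involve a common element of a domain or a range. If there are numbers $\mu_E\ge0$ with

$$\mu_E\ge\Pr(E)\prod_{E'\sim E}(1+\mu_{E'})$$

for every bad event $E$, then some outcome avoids all bad events.

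Our events prescribe at most two values, so each involves at most four lines. Call the sum of the probabilities of the bad events involving a line its *load*. Taking $\mu_E=2\Pr(E)$ and using $e^{1/2}<2$, it suffices that every load be at most $1/16$.

### C.2 Balanced pieces

Let $H$ be a nonempty set of cells occupying $\alpha$ rows and $\beta$ columns. Its *parameters* are $(|H|,\alpha,\beta)$. It is *balanced* if every row has at most $2L^2|H|/\alpha$ of its cells and every column at most $2L^2|H|/\beta$.

**Theorem 6.** *Every set of cells is a disjoint union of at most $2L^3$ balanced sets.*

*Proof.* Let $H_0$ be nonempty, and let the degree of a line be its number of cells in $H_0$. Classify cells by the integer parts of the logarithms of their row and column degrees. A largest class $H$ has $|H|\ge|H_0|/L^2$.

The $\alpha$ rows occupied by $H$ have degrees in some interval $[\Delta,2\Delta)$, and $\alpha\Delta\le|H_0|\le L^2|H|$. This gives the required bound for rows, and the same argument applies to columns. Remove $H$ and repeat. After $2L^3$ rounds at most $d^2e^{-2L}<1$ cells remain. ∎

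**Theorem 7.** *Let $H,H'$ be balanced, with parameters $(|H|,\alpha,\beta)$ and $(|H'|,\alpha',\beta')$. Suppose a random placement sends no cell of $H$ into $H'$ with probability at least $d^{-2}$. Then*

$$\alpha\alpha'\le L^6d,\qquad\text{or}\qquad\beta\beta'\le L^6d,\qquad\text{or}\qquad|H||H'|\le L^6d^2.\tag{8}$$

*Proof.* Suppose all three inequalities fail. Let $K$ count the cells of $H$ sent into $H'$, so that $\lambda=\mathbb EK=|H||H'|/d^2>L^6$. Let $D$ count the ordered pairs of these cells that share a line, including equal pairs.

By balance, distinct pairs sharing a row contribute to $\mathbb ED$ at most

$$\frac{2L^2|H|^2}{\alpha}\cdot\frac{2L^2|H'|^2}{\alpha'}\cdot\frac1{d^2(d-1)}\ \le\ \frac{8\lambda^2}{L^2}.$$

The same holds for columns, so $\mathbb ED\le17\lambda^2/L^2$. Pairs sharing no line contribute at most $\lambda^2d^2/(d-1)^2$ to $\mathbb EK^2$. Hence $\operatorname{Var}K=o(\lambda^2)$. By the inequalities of Chebyshev and Markov, with probability greater than $1/2$ we have both $K\ge\lambda/2$ and $D\le68\lambda^2/L^2$.

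Let $\nu$ be the largest number of cells of $H$ that are sent into $H'$ and pairwise share no line. On the event just described, Turán's theorem gives $\nu\ge K^2/D\ge L^2/272$. So every median of $\nu$ is at least $L^2/272$.

A transposition moves two lines and so changes $\nu$ by at most $2$. The images of the $2j$ lines of an optimal family force $\nu\ge j$. Concentration now gives $\Pr(\nu=0)\le4e^{-\gamma L^2/272}<d^{-2}$, a contradiction. ∎

Fix once and for all a decomposition of every set of cells as in Theorem 6. The *pieces* of $\phi$ are the parts of its two sets $A_c$, and those of $x$ are the parts of its two sets $X_c$.

The *width* of a piece is $\min(\alpha,\beta)$. Its *short side* is its set of occupied rows if $\alpha\le\beta$, and its set of occupied columns otherwise. We single out two sets of lines:

- The *hubs* of $\phi$, or of $x$, are the lines on the short sides of its pieces of width at most $L^{15}$. Each grid has at most $4L^{18}$ hubs.
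- The *core* of $\phi$ consists of the lines on the short sides of its pieces of width at most $L^{74}$. It contains the hubs of $\phi$ and has at most $4L^{77}$ lines.

### C.3 The summary of an atom

Call a neighbourhood *small* if it has at most $L^{21}$ lines. Let $\omega$ consist of independent uniform orderings of the rows and of the columns of $\phi$.

Let $\Gamma_0$ be the core together with the first $L^{19}$ rows and the first $L^{19}$ columns in $\omega$. Obtain $\Gamma_{t+1}$ from $\Gamma_t$ by adding all small neighbourhoods of lines in $\Gamma_t$. Then $|\Gamma_t|\le L^{78}(3L^{21})^t$.

Independently of $\omega$, draw an integer $J\ge0$ with

$$\Pr(J\ge t)=\eta^t,\qquad\eta=1200/L^{43},$$

and put $\Gamma=\Gamma_{J+2}$. The *summary* of $\phi$ records:

**(S1)** The set $\Gamma$, the sets $A_c$ restricted to cells with both lines in $\Gamma$, and the sizes $|N_c(w)|$ for $w\in\Gamma$.

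**(S2)** The colour and parameters of each piece, and the set of hubs.

**(S3)** An estimate, within $d/200$, of the size of each union of neighbourhoods $N_c(w)$ in which the lines $w\in\Gamma$ are all of the same kind.

There are at most $2\cdot4^{|\Gamma|}$ unions in (S3). By Hoeffding's inequality and a union bound, there are lists of $O(|\Gamma|)$ rows and $O(|\Gamma|)$ columns on which all their densities are correct to within $1/200$. We encode (S3) by recording which neighbourhoods contain each listed line.

The summary then takes $O(L|\Gamma|^2)$ bits. Since $9L^{42}\eta\le1/2$, summing a geometric series shows that its expected length is $L^{O(1)}$.

An atom *fits* a summary if all the recorded information is correct for it. The summary *certifies* $x$ if every atom $\phi'$ that fits it has $\theta(\phi',x)>0$. Whether this happens depends only on the summary and on $x$.

### C.4 Revealing a placement

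In this subsection and the next, fix $\phi$ and $x$ with $\theta=\theta(\phi,x)\ge d^{-2}$. By Theorem 7, (8) holds for every piece of $\phi$ and every piece of $x$ of the same colour.

Let $\sigma$ be a partial placement. Take an unmatched line $u$ of $\phi$ and an unmatched line $b$ of $x$, of the same kind. They form a *blocked pair* if matching them would create a new clash. Explicitly, for some matched $w$ and some colour $c$, we have $u\in N_c(w)$ and $b$ crosses $\sigma(w)$ at a cell of $X_c$. An unmatched line of either grid is *crowded* if it is in more than $d/100$ blocked pairs.

> **Algorithm 1: revealing a placement.**
>
> To *reveal* a line of $\phi$, match it to a uniformly random unmatched line of $x$ of the same kind. To *reveal* a line of $x$, match it to the first unmatched line of that kind in $\omega$.
>
> 1. Go through the hubs of both grids in a fixed order, revealing each one that is still unmatched.
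> 2. While there is a crowded line, and for at most $300L$ steps, reveal the first crowded line in a fixed order.

Fewer than $L^{19}$ pairs are matched. Exchanging two still unmatched lines of the same kind in $\omega$ does not affect the earlier steps. Thus, given the previous matches, each new partner is uniform among the available lines. Completing the output $\sigma$ at random therefore gives a uniform placement.

A run is *good* if its output satisfies:

**(G1)** No cell with both lines matched is a clash.

**(G2)** No line is crowded.

**(G3)** For every matched $w$ and colour $c$ we have $|U||U'|\le3Ld$. Here $U$ is the unmatched part of $N_c(w)$, and $U'$ is the set of unmatched lines crossing $\sigma(w)$ at a cell of $X_c$.

**Theorem 8.** *The run is good with probability at least $\theta/2$.*

*Proof.* With probability $\theta$ the completed placement has no clash, and then (G1) holds.

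Each step of the second stage creates a clash with conditional probability greater than $1/100$. If (G1) holds and (G2) fails, all $300L$ steps avoided a clash. This has probability at most $e^{-3L}\le d^{-3}$.

If (G3) fails for some $w$ and $c$, the completion sends no line of $U$ into $U'$ with probability at most $(1-|U'|/d)^{|U|}\le d^{-3}$. So the run is good with probability at least $\theta-2d^{-3}\ge\theta/2$. ∎

Write $\deg_c(b)$ for the number of cells of $X_c$ in a line $b$. In a good run, suppose $w$ is matched and $N_c(w)$ is not small. Then $|U|\ge L^{21}/2$, so (G3) gives $\deg_c(\sigma(w))\le6d/L^{20}+L^{19}\le7d/L^{20}$. There are at most $2L^{19}$ such pairs $(w,c)$, and hence

$$\sum_{\substack{(w,c):\ w\text{ matched}\\ N_c(w)\text{ not small}}}\deg_c(\sigma(w))\ \le\ \frac d{200}.\tag{9}$$

The lines revealed in the second stage depend on $x$, but the summary does not. We now bound how far from $\Gamma_0$ they can be.

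Call a line $b$ of $x$ *heavy in $c$* if $\deg_c(b)\ge d/L^{20}$. Call $c$ *rare* if at most $d/L^{44}$ lines are heavy in $c$. A step of the second stage is *unusual* if it reveals a line of $\phi$ whose partner is heavy in a rare colour. Let $\rho$ be the number of unusual steps.

**Theorem 9.** *For all $\omega$ and all integers $t\ge0$, $\Pr(\rho\ge t\mid\omega)\le\eta^t$. In a good run, every matched line of $\phi$ belongs to $\Gamma_{\rho+1}$.*

*Proof.* Given $\omega$ and the earlier steps, the partner of a revealed line of $\phi$ is uniform among at least $d/2$ lines. A step is thus unusual with conditional probability at most $4/L^{44}$. A union bound over sets of $t$ of the $300L$ steps gives the first claim.

Suppose $c$ is not rare. Then $|X_c|\ge d^2/(2L^{64})$. Some piece of $X_c$ therefore has at least $d^2/L^{68}$ cells, and so occupies at least $d/L^{68}$ rows and at least $d/L^{68}$ columns. By (8), every piece of $A_c$ has width at most $L^{74}$. Consequently every cell of $A_c$ has a line in the core.

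Now consider a good run. Hubs of $\phi$ and partners of revealed lines of $x$ are in $\Gamma_0$. Any other matched line $u$ of $\phi$ was revealed because it was crowded. We show by induction along the run that $u\in\Gamma_{j+1}$, where $j$ counts the unusual steps before $u$ was revealed.

The number of blocked pairs containing $u$ was at most $\sum\deg_c(\sigma(w))$, summed over the pairs $(w,c)$ with $w$ already matched and $u\in N_c(w)$. By (9), small neighbourhoods contribute more than $d/200$ to this sum. One of them contributes more than $d/(400L^{19})\ge d/L^{20}$. So for some previously matched $w$ and some $c$, the line $u$ is in the small neighbourhood $N_c(w)$ and $\sigma(w)$ is heavy in $c$.

If $u$ or $w$ is in $\Gamma_0$, then $u\in\Gamma_1$. Otherwise neither is in the core, so $c$ is rare. Moreover $w$ was revealed in the second stage, in a step that was therefore unusual. At most $j-1$ unusual steps preceded that step. By induction $w\in\Gamma_j$, and so $u\in\Gamma_{j+1}$. ∎

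### C.5 Completing the placement

**Theorem 10.** *If there is a good run with orderings $\omega$ and $\rho\le J$, then the summary determined by $\omega$ and $J$ certifies $x$.*

*Proof.* Let $\sigma$ be the output of that run, and let $\phi'$ fit the summary. We extend the same $\sigma$ to a placement of $\phi'$ without clashes.

All matched lines of the atom are in $\Gamma_{J+1}$ by Theorem 9. By (S1) and (G1), $\phi'$ has no clash on a cell with both lines matched.

We claim that every unmatched line is in at most $d/50$ blocked pairs for $\phi'$. If $w$ is matched and $N_c(w)$ is small, then $N_c(w)\subseteq\Gamma$, so (S1) shows that this neighbourhood is the same for $\phi'$. For a line of $\phi'$, these neighbourhoods account for at most $d/100$ blocked pairs by (G2). The others account for at most $d/200$ by (9).

For a line of $x$, the blocked partners are the unmatched members of a union of neighbourhoods of matched lines. The indices $(w,c)$ of this union depend only on the line, $x$ and $\sigma$. The unions for $\phi$ and $\phi'$ contain the same matched lines by (S1), and their sizes differ by at most $d/100$ by (S3). Together with (G2), this proves the claim.

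Complete $\sigma$ uniformly at random. At least $d/2$ lines of each kind remain in each grid. A prescribed match therefore has probability at most $2/d$, and a prescribed row match together with a prescribed column match has probability at most $4/d^2$.

Declare it a bad event to match any blocked pair. These events put a load of at most $1/25$ on each line. Avoiding them prevents every clash on a cell with exactly one line matched by $\sigma$.

By (S2), all hubs of $\phi'$ are matched, as are those of $x$. Any remaining clash thus involves a piece $H$ of $\phi'$ and a piece $H'$ of $x$, of the same colour and both of width greater than $L^{15}$. There are at most $8L^6$ such pairs, and each satisfies (8) by (S2). For each pair, choose one valid alternative and add the following bad events, restricted to unmatched lines.

- If $\alpha\alpha'\le L^6d$, forbid matching any row occupied by $H$ to any row occupied by $H'$. Both $\alpha$ and $\alpha'$ are at most $d/L^9$, so this adds at most $2/L^9$ to each load.
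- If $\beta\beta'\le L^6d$, do the same with columns.
- If $|H||H'|\le L^6d^2$, forbid sending any cell of $H$ to any cell of $H'$. By balance, each line is involved in at most $2L^2|H||H'|/L^{15}\le2d^2/L^7$ of these events. This adds at most $8/L^7$ to each load.

In each case, avoiding the added events prevents all remaining clashes between $H$ and $H'$. Every load is at most $1/25+64/L\le1/16$. The Local Lemma gives a completion without clashes, so $\theta(\phi',x)>0$. ∎

### C.6 Counting labellings

The *sketch* of $\phi$ is a full description of $\phi$ with probability $d^{-2}$, and a random summary otherwise. Only $\phi$ fits its full description, and certification is defined as before. We use a prefix-free encoding.

**Theorem 11.** *Every atom $\phi$ fits its sketch. The sketch has expected length at most $\Lambda=L^{O(1)}$, and it certifies any given image $x$ with probability at least $\theta(\phi,x)/4$.*

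*Proof.* The first claim holds by construction. The full description has $O(d^2)$ bits and so adds $O(1)$ to the expected length. It certifies $x$ whenever $\theta=\theta(\phi,x)>0$, which settles the case $\theta<d^{-2}$.

Suppose $\theta\ge d^{-2}$. Let $t(\omega)$ be the least value of $\rho$ among good runs with orderings $\omega$, and read $\eta^{t(\omega)}$ as zero if there are none. Theorem 9 gives $\Pr(\text{good}\mid\omega)\le\eta^{t(\omega)}$. By Theorems 10 and 8, the summary certifies $x$ with probability at least

$$\Pr\big(J\ge t(\omega)\big)=\mathbb E\,\eta^{t(\omega)}\ \ge\ \Pr(\text{good})\ \ge\ \theta/2.$$

The sketch is a summary with probability at least $1/2$. ∎

**Theorem 12.** *For every $Z\ge1$, $V(G_{\rm rc},Z)\le Z(\log d)^{O(1)}$.*

*Proof.* Let $x_1,\dots,x_V$ represent shattered orbits. Given a labelling, choose a model with at most $Z$ atoms that realizes it, and draw $16$ independent sketches of each atom. Predict that $x_i$ is negative exactly when some sketch certifies it.

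A positive $x_i$ is never certified, since each atom fits its own sketches and has $\theta(\phi,x_i)=0$. A negative $x_i$ has $\sum_\phi\theta(\phi,x_i)\ge1$. By Theorem 11, it is left uncertified with probability at most $e^{-4}<1/30$.

By Markov's inequality, some outcome has total length at most $48Z\Lambda$ and at most $V/10$ wrong predictions. The labelling is determined by these sketches and the set of wrong predictions. Hence

$$2^V\ \le\ 2^{48Z\Lambda+1}\sum_{j\le V/10}\binom Vj\ \le\ 2^{48Z\Lambda+1+V/2},$$

and $V\le96Z\Lambda+2$. ∎
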